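\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\En}{\mathbb E_n}
\newcommand{\PP}{\mathbb P}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\Var}{\mathrm{Var}}

\title{\textbf{Proving Asymptotic Normality of Continuous-Treatment Balancing by Counting}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the central limit theorem of Sengupta and Imai for covariate balancing with a continuous treatment. The original proof shows that the Gram matrices, balancing targets, and weight coefficients are all consistent, uniformly over a growing number of treatment bins. None of these three facts is needed. It is enough to count the units of each bin whose basis vectors fall in a few fixed balls, and to compute the variance of one sample mean. The only probabilistic tools are Markov's inequality and Lindeberg's theorem. The argument proves the full theorem and dispenses with two of its hypotheses, the upper bound on the treatment density and the error moment beyond the second. It also shows that the proposed confidence intervals are valid without the additional moment and rate conditions previously imposed.
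\end{abstract}

\section{Introduction}

A policy that assigns a dose, a price, or a number of training hours often has to be evaluated from observational data. For this problem, \citet{si2026} divide the dose range into $m_n$ bins and, within each bin, choose weights of small norm that balance $p$ functions of the covariates. Their main theorem (Theorem~3.2 there) states that the weighted mean of the outcomes is asymptotically normal at the $\sqrt n$ rate. Their confidence intervals and efficiency comparisons rest on this result.

The difficulty is that the weights solve $m_n$ random linear systems, where $m_n$ may grow almost as fast as $n$ and the ridge penalty may be arbitrarily small. The original proof shows that every one of these systems is close to its population version (Lemma~B.1 there). It applies Bernstein's inequality to each entry of each Gram matrix, and again to each entry of each target vector. It then passes to uniform norm bounds, controls the inverses by Weyl's inequality, and deduces that the solutions converge uniformly. Linearization and a Lyapunov argument follow.

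In this paper, we prove the theorem without approximating any of these systems. Two observations take the place of that step. First, the population weights balance all the bins in expectation. Their sample imbalance, taken over all bins at once, is therefore an average of bounded, centered, independent vectors, and it has norm $\Op(n^{-1/2})$ whatever the number of bins. Second, small imbalance forces the fitted weights to be close to the population weights in mean square, as soon as no bin is degenerate. To rule out degeneracy, we fix $p$ small balls around linearly independent vectors and check that each bin has enough units in each ball. This is a statement about binomial counts, and one line of Markov's inequality proves it.

The complete proof occupies Appendices~\ref{app:weights} and~\ref{app:clt}. It uses no result of \citet{si2026} and no concentration or perturbation inequality for matrices. Those authors also use their uniform bounds for variance estimation and for consistency under misspecification. Two corollaries, which play no part in the main proof, show that the bounds can be removed there too.

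\subsection*{Related literature}

We know of no proof of the theorem other than the original one, but two bodies of work offer tools for it. The first concerns series and partitioning regression, of which the estimator is an instance. For local bases, the second-moment argument of \citet{newey1997} requires $m_n^2/n\to0$, which the present theorem excludes unless the regression function is constant in the dose (see Section~\ref{sec:normality}). Later work allows many more terms by proving that the sample Gram matrix concentrates \citep{cf2013,bcck2015,cc2015}. The last two papers do so through random matrix inequalities. Our counting lemma could likewise be deduced from the matrix Chernoff bound of \citet{tropp2012}, whose proof uses Lieb's concavity theorem.

The idea of bounding a smallest eigenvalue from below by counting the observations on which a linear form is large comes from the small-ball method of \citet{km2015}. To handle all linear forms at once, they use symmetrization, contraction, and the bounded differences inequality. Because $p$ is fixed here, $p$ fixed balls suffice.

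The second body of work concerns minimax balancing weights \citep{hmz2019,hw2021,bfhz2021,kong2025}. From it we take the ideas of evaluating the imbalance at population weights and of asking only for mean-square convergence of the fitted weights. That literature treats general function classes by empirical process theory. We need only the usual basic inequality for least squares.

Finally, our bound on the population coefficients and our decomposition of the estimation error follow \citet{si2026}. The simplification lies in how little has to be proved about the fitted weights, and in how it is proved.

\section{The balancing methodology}

We first recall the estimand and the estimator, in a notation that treats all bins together.

\subsection{Set up}

Let $(X_i,A_i,\{Y_i(a)\}_{a\in[0,1]})$, $i=1,\dots,n$, be i.i.d.\ copies of a covariate vector $X$, a treatment $A\in[0,1]$, and a jointly measurable process of potential outcomes. We observe $X_i$, $A_i$, and $Y_i=Y_i(A_i)$. A counterfactual weight is a family of finite signed measures $f(\cdot,x)$ on $[0,1]$, measurable in $x$, with total variation measures $|f|(\cdot,x)$. Writing $m(a,x)=\E[Y(a)\mid X=x]$, the estimand is
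\[
\mu_f:=\E\int Y(a)\,f(da,X)=\E\int m(a,X)\,f(da,X).
\]
The first expression is assumed to converge absolutely, and the second follows by Fubini's theorem.

We write $\En$ for the average over the $n$ units, $\|g\|_n^2=\En[g^2]$, and $\|\cdot\|$ for the Euclidean norm. The $\sigma$-algebra generated by $\{(X_i,A_i)\}_{i\le n}$ is denoted by $\mathcal F_n$.

\subsection{Optimal choice of weights}

Let $j(a)/m_n$ be the point of $\{1/m_n,2/m_n,\dots,1\}$ nearest to $a$, with ties broken upward. The bins $B^{(j)}=\{a:j(a)=j\}$ are intervals, and
\[
|B^{(j)}|\ge \frac1{2m_n},\qquad \Big|a-\frac{j(a)}{m_n}\Big|\le\frac1{m_n}.
\]
Fix a vector $\phi(x)\in\mathbb R^p$ of basis functions. Let $Z(a,x)\in\mathbb R^{pm_n}$ consist of $m_n$ blocks, with $\phi(x)$ in block $j(a)$ and zeros elsewhere, and put
\[
Z=Z(A,X),\qquad R=\int Z(a,X)\,f(da,X),\qquad \hat M=\En[ZZ^\top].
\]
Given penalties $\lambda_{nj}>0$, let $\Lambda$ be block diagonal with blocks $\lambda_{nj}I_p$, and let $\bar\lambda_n=\max_j\lambda_{nj}$.

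The estimator of \citet{si2026} is $T(\hat w)=\En[\hat wY]$, where $\hat w\in\mathbb R^n$ minimizes
\[
\|w\|_n^2+\big\|\Lambda^{-1/2}\,\En[R-wZ]\big\|^2 .
\]
This is $2/n$ times the sum of their binwise objectives. The first-order condition reads $\hat w_i=Z_i^\top\hat c$ with $\hat c=\Lambda^{-1}\En[R-\hat wZ]$. Hence
\begin{equation}\label{eq:balance}
\En[\hat wZ]=\hat M\hat c=\En[R]-\Lambda\hat c .
\end{equation}
The population weight is $w^*=Z^\top c$ with $c=\E[ZZ^\top]^{-1}\E[R]$. It depends on $n$, and it satisfies
\begin{equation}\label{eq:popbalance}
\E[w^*Z]=\E[R].
\end{equation}
The matrices $\hat M$ and $\E[ZZ^\top]$ are block diagonal, with blocks that we call $\hat M_j$ and $M_j$. Thus block $j$ of $c$ is $c_j=M_j^{-1}r_j$, where
\[
M_j=\E\big[\phi(X)\phi(X)^\top\mathbb I(A\in B^{(j)})\big],\qquad r_j=\E\big[\phi(X)f(B^{(j)},X)\big].
\]
The assumptions below make each $M_j$ invertible.

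\section{Asymptotic inference}

We begin with the one result about the weights that the proof requires, and then state the central limit theorem. The remaining subsections record further consequences.

\subsection{Consistency of the weights}

The first three assumptions do not involve the outcomes.

\begin{ass}[Positivity]\label{a:pos}
Given $X=x$, the treatment has a density $e(a,x)\ge\alpha>0$ on $[0,1]$.
\end{ass}

\begin{ass}[Regularity conditions]\label{a:reg}
For some finite constants $C$, $C_f$, and $C_f^*$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\|\phi(x)\|\le C$ for all $x$;
\item $|f|([0,1],x)\le C_f$ for all $x$;
\item $\E[|f|(B,X)]\le C_f^*|B|$ for every measurable $B\subseteq[0,1]$ with $|B|>0$;
\item $\Sigma:=\E[\phi(X)\phi(X)^\top]$ is positive definite.
\end{enumerate}
\end{ass}

\begin{ass}[Choice of $m_n$ and $\{\lambda_{nj}\}$]\label{a:rate}
(a) $m_n\to\infty$ and $m_n\log n/n\to0$. (b) The $\lambda_{nj}$ are $\mathcal F_n$-measurable and $m_n\bar\lambda_n=\op(1)$.
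\end{ass}

Assumption~\ref{a:reg} is Assumption~3.4 of \citet{si2026}. We state part (b) as a bound on total mass, which is how their proofs use it. This form covers both bounded densities and deterministic policies. Assumption~\ref{a:rate}(a) includes their choice $m_n=n^\gamma$ for every $\gamma\in(0,1)$.

\begin{prop}[Mean-square consistency of the weights]\label{prop:weights}
Under Assumptions~\ref{a:pos}--\ref{a:rate}, $\max_j\|c_j\|$ and $|w^*|$ are bounded by a constant that does not depend on $n$, and
\[
\|\hat w-w^*\|_n=\op(1),\qquad \|\hat c\|=\Op(\sqrt{m_n}).
\]
\end{prop}

\subsection{Asymptotic normality}\label{sec:normality}

We now add the conditions on the outcomes.

\begin{ass}[Unconfounded signal-plus-noise model]\label{a:model}
We have $Y(a)=\phi(X)^\top\beta(a)+\sigma(X)\epsilon(a)$, where the process $\epsilon(\cdot)$ is independent of $X$, each $\epsilon(a)$ has mean zero and variance one, and $0<\sigma_*^2\le\sigma^2(x)\le\sigma^{*2}<\infty$. Given $X$, the process $Y(\cdot)$ is independent of $A$.
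\end{ass}

\begin{ass}[Nondegeneracy]\label{a:nondeg}
$\liminf_{n}\sum_{j=1}^{m_n}\|r_j\|>0$.
\end{ass}

\begin{ass}[Refined rates]\label{a:fine}
With $\omega_n:=\sup_{|a-a'|\le1/m_n}\|\beta(a)-\beta(a')\|$, we have $\sqrt n\,\omega_n\to0$ and $\sqrt n\,m_n\bar\lambda_n=\op(1)$.
\end{ass}

Assumption~\ref{a:fine} makes $\beta$ uniformly continuous, and hence bounded. Since $\|\beta(a)-\beta(a')\|\le m_n\omega_n$ for all $a$ and $a'$, it also forces $m_n/\sqrt n\to\infty$ unless $\beta$ is constant. Under Assumption~\ref{a:model}, the residual $\xi:=Y-m(A,X)$ has the law of $\sigma(x)\epsilon(a)$ given $(A,X)=(a,x)$. Therefore
\begin{equation}\label{eq:noise}
\E[\xi\mid A,X]=0,\qquad \E[\xi^2\mid A,X]=\sigma^2(X).
\end{equation}

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Let $H_n(x)=\sum_{j=1}^{m_n}\beta(j/m_n)^\top\phi(x)f(B^{(j)},x)$ and
\[
\eta_n^2=\Var\big(H_n(X)\big)+\E\Big[\sigma^2(X)\{\phi(X)^\top c_{j(A)}\}^2\Big].
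\]
Under Assumptions~\ref{a:pos}--\ref{a:fine},
\[
\frac{\sqrt n\,\{T(\hat w)-\mu_f\}}{\eta_n}\ \stackrel{d}{\longrightarrow}\ \mathcal N(0,1).
\]
\end{theorem}

The estimator, centering, and variance are those of Theorem~3.2 of \citet{si2026}, and their Assumptions~2.1--3.8 imply ours. We have dropped the upper bound on $e$ in their Assumption~3.3 and the moment of order $2+\delta$ in their Assumption~3.7(a).

\subsection{Consistent variance estimation}

Let $\hat b=(\hat M+\Lambda)^{-1}\En[ZY]$. The variance estimator $\hat\eta_n^2$ of \citet{si2026} is the sample variance, with divisor $n$, of the values $\hat w_i(Y_i-Z_i^\top\hat b)+R_i^\top\hat b$. Their Theorem~3.4 proves its consistency when, for some $\zeta>2$, the errors have a moment of order greater than $\zeta$ and $m_n^{1+2/\zeta}\log n/n\to0$. Working in mean square removes both conditions.

\begin{corollary}[Variance estimation]\label{cor:var}
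Under Assumptions~\ref{a:pos}--\ref{a:fine}, $\hat\eta_n^2-\eta_n^2=\op(1)$, and Theorem~\ref{thm:clt} holds with $\hat\eta_n$ in place of $\eta_n$.
\end{corollary}

\subsection{Misspecified bases}

Proposition~\ref{prop:weights} makes no reference to the outcome model, so it also yields their Theorem~3.1. Define
\[
M(a)=\E[\phi(X)\phi(X)^\top e(a,X)],\qquad h(a)=\E[\phi(X)m(a,X)e(a,X)].
\]

\begin{corollary}[Consistency]\label{cor:cons}
Suppose that Assumptions~\ref{a:pos}--\ref{a:rate} hold, that $\E[Y^2]<\infty$, and that $Y(\cdot)$ is independent of $A$ given $X$. Then $T(\hat w)$ converges in probability to
\[
\mu_f^*:=\E\int\phi(X)^\top M(a)^{-1}h(a)\,f(da,X).
\]
\end{corollary}

\subsection{Choice of $m_n$}

The proofs remain valid if the condition $m_n\log n/n\to0$ is replaced by $m_n\le(\alpha\pi/16)\,n/\log n$, where $\pi>0$ is the constant in the proof of Lemma~\ref{lem:count}. The order $n/\log n$ cannot be improved, because beyond it too many bins are empty.

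\begin{example}[Empty bins]\label{ex:empty}
Take $p=1$, $\phi=1$, $e=1$, $f(da,x)=da$, and $Y(a)=1+\epsilon$, with $\epsilon$ standard normal and independent of $(A,X)$. Then $\mu_f=\eta_n=1$. If $m_n=\lceil 3n/\log n\rceil$, then $\sqrt n\{T(\hat w)-1\}\to-\infty$ in probability for every choice of $\mathcal F_n$-measurable penalties. See Appendix~\ref{app:example}.
\end{example}

\section{Conclusion}

Asymptotic normality of the binwise balancing estimator follows from two facts: the population weights are nearly balanced in the sample, and every bin has enough units near each of $p$ linearly independent vectors. The first is a variance calculation and the second is a count. Like the original theorem, our argument keeps $p$ fixed. The probabilities of the balls may decay quickly with $p$, so for a growing basis the random matrix bounds cited in the introduction are likely to be the better tool.

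\begin{thebibliography}{99}

\bibitem[Belloni et~al.(2015)]{bcck2015}
Belloni, A., Chernozhukov, V., Chetverikov, D., and Kato, K. (2015). Some new asymptotic theory for least squares series: Pointwise and uniform results. \emph{Journal of Econometrics}, 186, 345--366.

\bibitem[Ben-Michael et~al.(2021)]{bfhz2021}
Ben-Michael, E., Feller, A., Hirshberg, D.~A., and Zubizarreta, J.~R. (2021). The balancing act in causal inference. arXiv:2110.14831.

\bibitem[Cattaneo and Farrell(2013)]{cf2013}
Cattaneo, M.~D. and Farrell, M.~H. (2013). Optimal convergence rates, Bahadur representation, and asymptotic normality of partitioning estimators. \emph{Journal of Econometrics}, 174, 127--143.

\bibitem[Chen and Christensen(2015)]{cc2015}
Chen, X. and Christensen, T.~M. (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. \emph{Journal of Econometrics}, 188, 447--465.

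\bibitem[Chernoff(1952)]{chernoff1952}
Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Annals of Mathematical Statistics}, 23, 493--507.

\bibitem[Hirshberg et~al.(2019)]{hmz2019}
Hirshberg, D.~A., Maleki, A., and Zubizarreta, J.~R. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

\bibitem[Hirshberg and Wager(2021)]{hw2021}
Hirshberg, D.~A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Annals of Statistics}, 49, 3206--3227.

\bibitem[Koltchinskii and Mendelson(2015)]{km2015}
Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{International Mathematics Research Notices}, 2015, 12991--13008.

\bibitem[Kong(2025)]{kong2025}
Kong, J. (2025). On the asymptotics of the minimax linear estimator. arXiv:2510.16661.

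\bibitem[Newey(1997)]{newey1997}
Newey, W.~K. (1997). Convergence rates and asymptotic normality for series estimators. \emph{Journal of Econometrics}, 79, 147--168.

\bibitem[Sengupta and Imai(2026)]{si2026}
Sengupta, S. and Imai, K. (2026). Balancing covariates for continuous treatments by exploiting continuity. arXiv:2610.41186.

\bibitem[Tropp(2012)]{tropp2012}
Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 389--434.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:weights}}\label{app:weights}

We use one lemma, which is proved at the end of this subsection.

\begin{lemma}[No bin is degenerate]\label{lem:count}
Under Assumptions~\ref{a:pos}--\ref{a:rate}, there is a constant $\kappa>0$ such that $\hat M\succeq(\kappa/m_n)I$ with probability tending to one.
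\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
Since $M_j\succeq\alpha|B^{(j)}|\Sigma$ and $\|r_j\|\le CC_f^*|B^{(j)}|$, the vectors $c_j=M_j^{-1}r_j$ are bounded uniformly in $j$ and $n$. Hence $w^*$ is uniformly bounded and $\|c\|=O(\sqrt{m_n})$.

Put $\Delta=\hat c-c$. By \eqref{eq:balance},
\[
(\hat M+\Lambda)\Delta=s,\qquad\text{where}\quad s:=\En[R-w^*Z]-\Lambda c .
\]
The vector $R-w^*Z$ has mean zero by \eqref{eq:popbalance}, and its norm is at most $C(C_f+|w^*|)$. By independence, $\E\|\En[R-w^*Z]\|^2=O(1/n)$. Therefore
\[
\|s\|=\Op\big(n^{-1/2}+\bar\lambda_n\sqrt{m_n}\big)=\op(m_n^{-1/2}).
\]
On the event of Lemma~\ref{lem:count}, because $\Lambda\succeq0$,
\[
\frac{\kappa}{m_n}\|\Delta\|^2\ \le\ \Delta^\top\hat M\Delta\ =\ \|\hat w-w^*\|_n^2\ \le\ \Delta^\top s\ \le\ \|\Delta\|\,\|s\| .
\]
The two ends give $\|\Delta\|\le m_n\|s\|/\kappa=\op(\sqrt{m_n})$, so $\|\hat c\|=\Op(\sqrt{m_n})$. The right end is then $\op(1)$, and hence so is $\|\hat w-w^*\|_n^2$.
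\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
As $\Sigma$ is positive definite, the support of $\phi(X)$ contains a basis $z_1,\dots,z_p$ of $\mathbb R^p$. The map $u\mapsto\max_\ell|u^\top z_\ell|$ is a norm, so it is at least $2\rho\|u\|$ for some $\rho>0$. Let $U_\ell$ be the ball of radius $\rho$ around $z_\ell$. Then $\pi:=\min_\ell\PP(\phi(X)\in U_\ell)>0$, and for each $u$ there is an $\ell$ such that $|u^\top z|\ge\rho\|u\|$ for all $z\in U_\ell$. Consequently,
\begin{equation}\label{eq:count}
u^\top\hat M_ju\ \ge\ \frac{\rho^2\|u\|^2}{n}\min_\ell N_{j\ell},\qquad N_{j\ell}:=\#\{i:A_i\in B^{(j)},\ \phi(X_i)\in U_\ell\}.
\end{equation}
By positivity, $N_{j\ell}$ is binomial with success probability $\theta\ge\alpha\pi/(2m_n)$. Put $t=\alpha\pi n/(4m_n)\le n\theta/2$. Markov's inequality, applied as in \citet{chernoff1952}, gives
\[
\PP(N_{j\ell}\le t)\le2^t\,\E[2^{-N_{j\ell}}]=2^t(1-\theta/2)^n\le2^t\exp(-t)\le\exp(-t/4).
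\]
For large $n$ we have $t\ge4\log n$, so all $pm_n$ counts exceed $t$ except with probability at most $pm_n/n\to0$. By \eqref{eq:count}, the lemma holds with $\kappa=\alpha\pi\rho^2/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

\begin{proof}
Let $b$ be the vector with blocks $\beta(j/m_n)$, and let $D(a,x)=m(a,x)-Z(a,x)^\top b$ and $D=D(A,X)$. Then $\|b\|=O(\sqrt{m_n})$, $|D(a,x)|\le C\omega_n$, and $H_n(X)=R^\top b$. Define
\[
\psi_n=H_n(X)-\E[H_n(X)]+w^*\xi .
\]
Substituting $Y=Z^\top b+D+\xi$ into $T(\hat w)$ and using \eqref{eq:balance} gives the identity
\[
T(\hat w)-\mu_f-\En[\psi_n]
=\En[(\hat w-w^*)\xi]+\Big\{\En[\hat wD]-\E\int D(a,X)f(da,X)\Big\}-b^\top\Lambda\hat c .
\]
Given $\mathcal F_n$, the weights are fixed and the $\xi_i$ are independent. By \eqref{eq:noise}, the first term on the right has conditional second moment at most $\sigma^{*2}\|\hat w-w^*\|_n^2/n$. The other two are bounded in absolute value by $C\omega_n(\|\hat w\|_n+C_f)$ and $\bar\lambda_n\|b\|\|\hat c\|$. By Proposition~\ref{prop:weights}, and the conditional Markov inequality for the first term, the three terms are $\op(n^{-1/2})$, $\Op(\omega_n)$, and $\Op(m_n\bar\lambda_n)$. Assumption~\ref{a:fine} now yields
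\begin{equation}\label{eq:linear}
\sqrt n\,\{T(\hat w)-\mu_f\}=\sqrt n\,\En[\psi_n]+\op(1).
\end{equation}

By \eqref{eq:noise}, $\psi_n$ has mean zero and variance $\eta_n^2$. Reading \eqref{eq:popbalance} block by block,
\[
\sum_j\|r_j\|=\sum_j\big\|\E[w^*\phi(X)\mathbb I(A\in B^{(j)})]\big\|\le C\,\E|w^*|\le C\eta_n/\sigma_*,
\]
so $\liminf_n\eta_n>0$ by Assumption~\ref{a:nondeg}. Since $|H_n|\le CC_f\sup_a\|\beta(a)\|$ and $w^*$ is uniformly bounded, $|\psi_n|\le W:=K(1+|\xi|)$ for a constant $K$. The variable $W$ is square integrable and does not depend on $n$. Thus, for every $\varepsilon>0$,
\[
\eta_n^{-2}\,\E\big[\psi_n^2\,\mathbb I(|\psi_n|>\varepsilon\eta_n\sqrt n)\big]\le\eta_n^{-2}\,\E\big[W^2\,\mathbb I(W>\varepsilon\eta_n\sqrt n)\big]\to0 .
\]
This is Lindeberg's condition, so $\sqrt n\,\En[\psi_n]/\eta_n$ converges in distribution to $\mathcal N(0,1)$. Dividing \eqref{eq:linear} by $\eta_n$ proves the theorem.
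\end{proof}

\subsection{Proof of Corollary~\ref{cor:var}}

\begin{proof}
We keep the notation of Appendix~\ref{app:clt} and work on the $\mathcal F_n$-measurable event of Lemma~\ref{lem:count}. Let $G=\hat M+\Lambda$. Fix $z=Z(a,x)$ and put $g_i=z^\top G^{-1}Z_i$. Then
\[
z^\top(\hat b-b)=\En[g\xi]+\En[gD]-z^\top G^{-1}\Lambda b,\qquad \|g\|_n^2\le z^\top G^{-1}z\le C^2m_n/\kappa .
\]
The first term has conditional second moment at most $\sigma^{*2}\|g\|_n^2/n$. The others are at most $C\omega_n\|g\|_n$ and $Cm_n\bar\lambda_n\|b\|/\kappa$ in absolute value. Hence
\[
\tau_n:=\sup_{a,x}\E\big[\{Z(a,x)^\top(\hat b-b)\}^2\mid\mathcal F_n\big]
=\Op\big(m_n\{n^{-1}+\omega_n^2+m_n^2\bar\lambda_n^2\}\big)=\op(1).
\]
A sample variance is unchanged by a common shift, so $\hat\eta_n^2$ is the sample variance of $\hat\psi:=\hat w(Y-Z^\top\hat b)+R^\top\hat b-\E[H_n(X)]$. We have
\[
\hat\psi-\psi_n=(\hat w-w^*)\xi+\hat wD+(R-\hat wZ)^\top(\hat b-b).
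\]
Given $\mathcal F_n$, the expected values of $\|\cdot\|_n^2$ for these three terms are at most
\[
\sigma^{*2}\|\hat w-w^*\|_n^2,\qquad C^2\omega_n^2\|\hat w\|_n^2,\qquad \tau_n(C_f+\|\hat w\|_n)^2 .
\]
The last bound uses $R=\int Z(a,X)f(da,X)$ and Minkowski's inequality. All three bounds are $\op(1)$, so $\|\hat\psi-\psi_n\|_n=\op(1)$. The sample standard deviations of $\hat\psi$ and $\psi_n$ differ by at most this quantity. Since $\psi_n^2\le W^2$, the weak law for uniformly integrable arrays shows that the sample variance of $\psi_n$ is $\eta_n^2+\op(1)$. Both claims follow because $\eta_n$ is bounded and $\liminf_n\eta_n>0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:cons}}

\begin{proof}
By Proposition~\ref{prop:weights}, $|T(\hat w)-\En[w^*Y]|\le\|\hat w-w^*\|_n\|Y\|_n=\op(1)$, and $\En[w^*Y]$ has variance $O(1/n)$. It remains to find the limit of $\E[w^*Y]=\int_0^1c_{j(a)}^\top h(a)\,da$.

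The functions $M$ and $h$ are integrable, and $M(a)\succeq\alpha\Sigma$. By Assumption~\ref{a:reg}, the vector measure $B\mapsto\E[\phi(X)f(B,X)]$ has a bounded density $q$. Since $M_j=\int_{B^{(j)}}M$ and $r_j=\int_{B^{(j)}}q$, Lebesgue's differentiation theorem gives $c_{j(a)}\to M(a)^{-1}q(a)$ for almost every $a$. The $c_j$ are uniformly bounded, so dominated convergence gives $\E[w^*Y]\to\int_0^1q(a)^\top M(a)^{-1}h(a)\,da=\mu_f^*$.
\end{proof}

\subsection{Proof of the claim in Example~\ref{ex:empty}}\label{app:example}

\begin{proof}
If bin $j$ contains $n_j$ units, each receives weight $n|B^{(j)}|/(n_j+n\lambda_{nj})$. Let $V$ count the empty bins among the $m_n-2$ interior ones, all of which have length $1/m_n$. Then
\[
\E[T(\hat w)\mid\mathcal F_n]\le1-V/m_n,\qquad \Var(T(\hat w)\mid\mathcal F_n)\le\sum_j|B^{(j)}|^2=O(1/m_n).
\]
We have $\E V=(m_n-2)(1-1/m_n)^n\sim m_nn^{-1/3}\to\infty$. Also $\Var(V)\le\E V$, because $(1-2/m_n)^n\le(1-1/m_n)^{2n}$. Chebyshev's inequality now gives $T(\hat w)-1\le-n^{-1/3}\{1+\op(1)\}$.
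\end{proof}

\end{document}
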